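# A Short Convergence Proof for Outer Approximation Algorithms for Canonical Reverse-Polar Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigi, Frangioni and Zhang gave four sets of convergence conditions for cutting plane algorithms for the Canonical Reverse Polar problem, and five sub-procedures implementing them, each with its own analysis. We give one elementary proof for all of them, under the same assumptions: the problem is regular, and its optimal value is positive and attained. Each set of conditions implies the same scalar inequality, which makes every cluster point optimal. When the sets are compact and contain the origin in their interior, the stopping tolerance is positive and the cuts are kept, we also bound the number of oracle calls explicitly. One property claimed for three of the sub-procedures turns out to be false. Our proof of termination does not need it, and a small modification restores it.

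**Keywords:** *Reverse-polar problems, approximate oracles, cutting plane algorithms, finite termination*

## 1 Introduction

Polarity turns the reverse convex constraint of a canonical DC program into a bilinear inequality. Giving a cost to the polar variable as well, Bigi, Frangioni and Zhang [1] obtained the *Canonical Reverse Polar* problem

$$(CRP)\qquad \gamma^*=\min\{\,dx+ew \mid x\in\Omega,\ w\in C^*,\ xw\ge 1\,\}.$$

Their algorithms ask an oracle for a pair $(z,v)$ that costs no more than the current value and approximately maximizes $zv$ over an outer approximation of $\Omega\times C^*$. The pair is then moved onto the surface $xw=1$. The main result of [1] is that four ways of doing this give convergent algorithms. It has two parts:

- under each of four sets of conditions, every cluster point is optimal [1, Theorems 4.1 and 4.3–4.6];
- five sub-procedures realize these conditions in finitely many steps [1, Propositions 4.2–4.7].

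Most of the work in [1] lies in the second part. For each sub-procedure, a cluster point of the oracle's answers is shown to be feasible by an outer approximation theorem of Tuy [9]. The limits of the moved points are then traced, in four cases through further lemmas and several subsequences.

We replace these five limit arguments by one estimate on a single pair: *a pair within a fixed factor of $\Omega\times C^*$ is always accepted*. Every other pair is cut off by a fixed margin, so there can only be finitely many of them. In the first part, one inequality replaces the separate limit analyses of the step lengths. We use no lemma of [1] and no outer approximation theorem.

The two parts become Theorems 4.1 and 4.2 below, under the assumptions recalled in Section 2. There is one correction. The level condition [1, (27)], asserted in [1, Propositions 4.5–4.7], can fail (Example 4.1). We prove that the algorithms terminate nonetheless, and Proposition 4.1 shows how to enforce the condition.

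Several ingredients are known. The optimality criterion behind the oracle goes back to Tuy [8], and approximate oracles for canonical DC problems are studied in [2]. The conditions and the algorithms come from [1], as do the ideas of comparing consecutive values and of shrinking a pair into the interior. The cuts are Veinott's [10], and Serrano, Schwarz and Gleixner [7] identified them with Kelley's cuts [4] for the gauge. Counting separated points by volume is standard; see [5, 6] for DC programs. The framework of [1] was developed further in [3, 11]. We know those two works only from their abstracts, so our comparison is with [1], and we do not claim finite termination itself as new.

Section 2 lists the assumptions, Section 3 treats the oracle and the cuts, and Section 4 proves convergence.

## 2 Notations and Properties

We write $xw$ for the scalar product and $\|\cdot\|$ for the Euclidean norm. The sets $\Omega,C\subseteq\mathbb R^n$ are closed, convex and contain $0$, and $C^*=\{w\mid xw\le1\ \text{for all } x\in C\}$. Let

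$$D(\gamma)=\{(z,v)\in\Omega\times C^*\mid dz+ev\le\gamma\}.$$

As in [1], we always assume that

$$\gamma^*\ \text{is attained and positive}, \tag{1}$$

$$\gamma^*=\inf\{\,dx+ew\mid x\in\Omega,\ w\in C^*,\ xw>1\,\}. \tag{2}$$

The sub-procedures of [1] also require $0\in\operatorname{int}\Omega\cap\operatorname{int}C^*$, and start from compact convex sets $S\supseteq\Omega$ and $Q\supseteq C^*$. Thus, with $B$ the closed unit ball, there are $r>0$ and $R\ge1$ such that

$$rB\subseteq\Omega\subseteq S\subseteq RB,\qquad rB\subseteq C^*\subseteq Q\subseteq RB. \tag{3}$$

We assume (3) everywhere except in Subsection 4.1. Under (3), the gauge $\rho(z)=\inf\{t>0\mid z\in t\Omega\}$ is positive and finite for $z\ne0$, and $z/\rho(z)\in\partial\Omega$.

The problem and the assumptions are symmetric in the two blocks of variables. The *mirror image* of a statement is obtained by exchanging the blocks, together with $d,\Omega,S$ and $e,C^*,Q$.

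## 3 Approximate Optimality Conditions

Fix tolerances $\varepsilon,\varepsilon'>0$. Given $S$, $Q$ and $\gamma$, the oracle returns a number

$$l\ \ge\ \varepsilon\max\{\,zv-1\mid z\in S,\ v\in Q,\ dz+ev\le\gamma\,\}. \tag{4}$$

If $l>\varepsilon'$, it also returns a pair $(z,v)\in S\times Q$ with $dz+ev\le\gamma$ and $zv-1\ge l$. This is the form in which the proofs of [1] use the oracle.

If $l\le\varepsilon'$, then $zv\le1+\varepsilon'/\varepsilon$ on $D(\gamma)$, so

$$\gamma\le\inf\{\,dx+ew\mid x\in\Omega,\ w\in C^*,\ xw>1+\varepsilon'/\varepsilon\,\}. \tag{5}$$

By (2), the right-hand side tends to $\gamma^*$ as $\varepsilon'\to0$. If the perturbed problem is regular, as assumed in [1, Section 3], then "$>$" can be replaced by "$\ge$" in (5).

To *cut* a returned pair means the following. If $z\notin\Omega$, intersect $S$ with a halfspace supporting $\Omega$ at $z/\rho(z)$. If $v\notin C^*$, do the same for $Q$. This preserves (3).

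For $0<\eta<1$, call a pair *$\eta$-close* if $(1-\eta)(z,v)\in\Omega\times C^*$.

**Lemma 3.1** *If every returned pair is cut and the cuts are kept, then at most $N(\eta)=2\,(1+2R/(r\eta))^n$ calls return a pair that is not $\eta$-close.*

*Proof:* Suppose $(1-\eta)z\notin\Omega$, so that $\rho(z)>1+\eta$. Since $rB\subseteq\Omega$, the cut has the form $\{\xi\mid h\xi\le1\}$ with $\|h\|\le1/r$ and $hz=\rho(z)$. Any $\tilde z$ returned later satisfies this cut, so

$$\eta<h(z-\tilde z)\le\|z-\tilde z\|/r.$$

Hence the balls of radius $r\eta/2$ around all such points $z$ are disjoint. They lie in $(R+r\eta/2)B$, so by volume there are at most $N(\eta)/2$ of them. The same count applies to $v$. ⊡

## 4 Conditions and Algorithms

### 4.1 The Four Ways

In this subsection the sets may be unbounded or have empty interior. A *step* goes from a pair $(z,v)$ to a point $(x,w)\in\Omega\times C^*$ with $xw=1$. It is written as

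$$z=x+\lambda_1y,\qquad v=w+\lambda_2u,\qquad \lambda_1,\lambda_2\ge0,\quad \|y\|,\|u\|\in\{0,1\}. \tag{6}$$

Its *gain* is $g=(dz+ev)-(dx+ew)=\lambda_1dy+\lambda_2eu$. For $\tau>0$ and $\sigma\ge0$, the four ways of [1] are:

- **(W1)** $(x,w)=(1-\lambda)(z,v)$ with $0\le\lambda<1$.
- **(W2)** ($\lambda_1=0$ or $dy\ge\tau$) and ($\lambda_2=0$ or $eu\ge\tau$).
- **(W3)** $\lambda_1=\lambda_2$ and $dy+eu\ge\tau$.
- **(W4)** $dy\ge0$, $eu\ge\tau$ and $zw\le1+\sigma$.

The fourth way also has a mirror image. In each way, the gain controls how far $zv$ can exceed $1$.

**Lemma 4.1** *Let $R\ge1$ and $M=\max\{1/\gamma^*,R/\tau\}$. Suppose that a step satisfies (W1), or (W2) or (W3) with $\|x\|,\|w\|\le R$, or (W4) with $\|z\|\le R$. Then $g\ge0$ and*

$$zv\le(1+Mg)^2+\sigma. \tag{7}$$

*Proof:* Under (W1), $(z,v)=t(x,w)$ with $t\ge1$. Hence $g\ge(t-1)\gamma^*$ and $zv=t^2$.

Under (W2) or (W3), $g\ge\tau\max\{\lambda_1,\lambda_2\}$. Expanding (6) gives $zv\le1+2Rg/\tau+(g/\tau)^2$.

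Under (W4), $g\ge\tau\lambda_2$ and $zv=zw+\lambda_2zu\le1+\sigma+Rg/\tau$. ⊡

Now consider a sequence of steps from $(z^k,v^k)$ to $(x^k,w^k)$, with values $\gamma_{k+1}=dx^k+ew^k$. The initial value $\gamma_1$ may be $+\infty$. All four ways are combined with the conditions [1, (27) and (21)]:

$$dz^k+ev^k\le\gamma_k, \tag{8}$$

$$z^kv^k-1\ge\varepsilon(zv-1)\quad\text{for all }(z,v)\in D(\gamma_k). \tag{9}$$

**Theorem 4.1** *Assume (1) and (2), and fix $\varepsilon,\tau>0$. Suppose that one of the following holds:*

*(a) every step satisfies (8), (9) and one of (W1), (W2), (W3);*

*(b) $\{\gamma_k\}$ is nonincreasing, $\{z^k\}$ is bounded, and infinitely many steps satisfy (8), (9) and (W4) with $\sigma=\sigma_k\to0$;*

*(c) the mirror image of (b).*

*Then every cluster point of $\{(x^k,w^k)\}$ is an optimal solution of (CRP).*

*Proof:* By symmetry we need only treat (a) and (b). In case (a), put $\sigma_k=0$. At the steps in question, Lemma 4.1 and (8) give $0\le g_k\le\gamma_k-\gamma_{k+1}$. So in both cases $\gamma_k$ decreases to a limit $\bar\gamma\ge\gamma^*$. Any cluster point is feasible and has value $\bar\gamma$.

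Lemma 4.1 applies with a fixed $M$ along a subsequence: in case (a) one converging to the cluster point, and in case (b) the given one. Along it, every $(z,v)\in D(\bar\gamma)$ satisfies

$$1+\varepsilon(zv-1)\ \le\ z^kv^k\ \le\ \bigl(1+M(\gamma_k-\gamma_{k+1})\bigr)^2+\sigma_k\ \longrightarrow\ 1.$$

Hence $zv\le1$ on $D(\bar\gamma)$, and (2) gives $\bar\gamma\le\gamma^*$. ⊡

**Remark 4.1** Case (a) contains [1, Theorems 4.1, 4.3 and 4.4], and it allows the way to change from step to step. The two thresholds used there for (W2) can be replaced by their minimum. Cases (b) and (c) are [1, Theorems 4.5 and 4.6], where the monotonicity of $\{\gamma_k\}$ is part of the underlying scheme [1, Algorithm 1].

### 4.2 The Algorithms

Let $(z,v)$ be a returned pair, so that $zv>1$, and put $a=dz/\|z\|$ and $b=ev/\|v\|$. We describe and analyze the case $a\le b$. The case $a\ge b$ is its mirror image, and ties may be broken arbitrarily.

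The sub-procedures of [1] use four moves. Each produces positive multiples $\bar z$ and $x$ of $z$, and a positive multiple $w$ of $v$, with $xw=1$.

- **(P)** Proportional steps: $\bar z=z$ and $(x,w)=(z,v)/\sqrt{zv}$.
- **(E)** Equal steps: $\bar z=z$ and $(x,w)=(z,v)-\lambda\,(z/\|z\|,\,v/\|v\|)$, where $\lambda$ is the unique number in $(0,\min\{\|z\|,\|v\|\})$ giving $xw=1$.
- **(T)** Truncation: $\bar z=z/\max\{1,\rho(z)\}$, $x=\bar z$ and $w=v/(xv)$.
- **(B)** Move to the boundary: $\bar z=z/\max\{1,\rho(z)\}$, $x=z/\rho(z)$ and $w=v/(xv)$.

They differ only in the rule that selects the move.

| Rule | Sub-procedure of [1] | Move | Way |
|---|---|---|---|
| 1 | 4.2 | (P) | (W1) |
| 2 | 4.3 | (P) if $a\ge b/4$, else (T) | (W2) |
| 2′ | 4.4 | (P) if $a\ge b/4$, else (T) if $-b/4<a<b/4$, else (B) | (W2) |
| 3 | 4.5 | (E) if $a\ge0$, else (T) | (W3) |
| 4 | 4.6 | (T) | (W4) |

Fix a rule and a number $\theta\in(0,1)$, which plays the role of the ratio $\varepsilon/\bar\varepsilon$ in [1].

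**Algorithm 1**

0. Let $\gamma$ be the value of a feasible point, or $+\infty$ if none is known.
1. Call the oracle. If $l\le\varepsilon'$, stop.
2. Cut the returned pair $(z,v)$, and compute $\bar z,x,w$ by the rule.
3. *Accept* the pair, and set $\gamma=dx+ew$, if
$$(x,w)\in\Omega\times C^*\quad\text{and}\quad\bar zv-1\ge\theta l. \tag{10}$$
4. Go to 1.

One run of a sub-procedure of [1] consists of the iterations up to the next acceptance or stop. On acceptance it reports the step from $(\bar z,v)$ to $(x,w)$. The preliminary sign tests in [1] only discard pairs with $b\le0$. Such pairs have $dx+ew\le0$, so by (1) they fail (10) anyway.

The following constants are used only in the analysis. With $L=\max\{\|d\|,\|e\|\}$, let

$$\tau=\frac{\gamma^*}{8R},\qquad \mu=\frac{\tau}{R}\left(\sqrt{1+\theta\varepsilon'}-1\right),\qquad \eta=\min\left\{\frac12,\ \frac{(1-\theta)\varepsilon'}{2R^2},\ \frac{\mu}{2RL}\right\}.$$

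**Lemma 4.2** *Every reported step satisfies (9) with $\theta\varepsilon$ in place of $\varepsilon$, and the way listed in the table with $\sigma=0$. Its gain is at least $\mu$.*

*Proof:* Condition (9) follows from (4) and (10). Since $(x,w)$ is feasible,

$$\gamma^*\le a\|x\|+b\|w\|\le b\,(\|x\|+\|w\|),$$

so $b\ge\gamma^*/(2R)=4\tau$. Every move shortens $v$; for (T) and (B) this holds because $xv\ge\bar zv>1$. We may therefore take $u=v/\|v\|$, and then $eu=b\ge\tau$. It remains to check the first block.

- Move (P) satisfies (W1). In Rules 2 and 2′, $y=z/\|z\|$ gives $dy=a\ge b/4\ge\tau$.
- For (B), $y=-z/\|z\|$ gives $dy=-a\ge b/4\ge\tau$.
- For (E), $y=z/\|z\|$ gives $dy=a\ge0$ and $\lambda_1=\lambda_2$.
- For (T), we have $\bar z=x$ and $\bar zw=1$. Take $\lambda_1=0$ in Rules 2 and 2′, and take $y=0$, $\lambda_1=\lambda_2$ in Rules 3 and 4.

Lemma 4.1 now applies with $M=R/\tau$. It gives $1+\theta\varepsilon'\le\bar zv\le(1+Rg/\tau)^2$, so $g\ge\mu$. ⊡

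**Lemma 4.3** *Every $\eta$-close pair returned by the oracle is accepted, and it satisfies $d\bar z+ev\le\gamma+\mu/2$.*

*Proof:* Put $s=1-\eta$. Then $[0,sz]\subseteq\Omega$, $[0,sv]\subseteq C^*$ and $\bar z\in[sz,z]$. In particular,

$$d\bar z+ev\le\gamma+\eta RL\le\gamma+\mu/2.$$

Since $1+l\le zv\le R^2$ and $l>\varepsilon'$, we have

$$s^2zv\ \ge\ zv-2\eta R^2\ \ge\ 1+\theta l. \tag{11}$$

As $\bar zv\ge s\,zv$, the second test in (10) is passed. For the first test we check each move.

- For (P), (11) gives $1/\sqrt{zv}\le s$.
- For (T) and (B), $x\in\Omega$ by construction. By (11), $xv\ge s\,zv\ge1/s$, so $w\in[0,sv]$.
- For (E), $\varepsilon'<zv-xw=(z-x)v+x(v-w)\le2R\lambda$. So both vectors are multiplied by a factor at most $1-\lambda/R\le s$. ⊡

**Theorem 4.2** *Assume (1)–(3), and let $\varepsilon,\varepsilon'>0$ and $0<\theta<1$. For each of the five rules, a run of the sub-procedure ends within $N(\eta)+1$ oracle calls, either with $l\le\varepsilon'$ or with a step as in Lemma 4.2. Moreover, Algorithm 1 stops within*

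$$\bigl(N(\eta)+1\bigr)\bigl(2+4RL/\mu\bigr)$$

*oracle calls, and its final value $\gamma$ satisfies (5).*

*Proof:* The first assertion follows from Lemmas 3.1 and 4.3.

By Lemmas 4.2 and 4.3, an $\eta$-close pair replaces $\gamma$ by a feasible value not exceeding $\gamma+\mu/2-\mu$. Feasible values lie in $(0,2RL]$, so at most $1+4RL/\mu$ consecutive calls return $\eta$-close pairs. By Lemma 3.1 there are at most $N(\eta)+1$ other calls, including the one that stops the algorithm. This gives the bound, and (5) holds because $l\le\varepsilon'$ at the last call. ⊡

### 4.3 The Level Condition

Lemma 4.2 covers the conditions that Theorem 4.1 imposes on a step, except for (8). Moves (P) and (E) satisfy (8), because $\bar z=z$. Thus Rule 1 has all the properties stated in [1, Proposition 4.2]. Each of its acceptances lowers $\gamma$, so a run started at $\gamma^*$ must end with $l\le\varepsilon'$. This is [1, Proposition 4.3].

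Condition (8) is also asserted for Rules 2′, 3 and 4 in [1, Propositions 4.5–4.7]. However, truncating $z$ raises the cost when $dz<0$.

**Example 4.1** Let $n=1$, $d=-1$, $e=2$, and

$$\Omega=[-\tfrac12,1],\qquad S=[-\tfrac12,3],\qquad C^*=Q=[-\tfrac12,2].$$

Then (1)–(3) hold, with $\gamma^*=1$ attained at $(1,1)$. Take the feasible value $\gamma=2$, and let $\varepsilon=1/10$, $\varepsilon'=1$ and $\theta=1/5$. The oracle may return the exact maximizer $(z,v)=(3,2)$ with $l=5$. Rules 2, 2′, 3 and 4 all give $\bar z=x=w=1$, and the pair is accepted. But $d\bar z+ev=3>\gamma$.

Theorem 4.2 does not rely on (8). If the condition is wanted, it is enough to report half of the step.

**Proposition 4.1** *For moves (T) and (B), let $(z',v')$ be the midpoint of $(\bar z,v)$ and $(x,w)$. Add the test $dz'+ev'\le\gamma$ to (10), and report the step from $(z',v')$ to $(x,w)$. Then the bounds of Theorem 4.2 and (5) still hold. Every reported step satisfies (8), condition (9) with $\theta\varepsilon/2$ in place of $\varepsilon$, and the way listed in the table.*

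*Proof:* Condition (8) is now tested. Halving $\lambda_1$ and $\lambda_2$ preserves (W2) and (W3). It also preserves (W4), since $z'=x$ for (T).

For both moves, $\bar z-x$ is a nonpositive multiple of $z$ and $v-w$ is a positive multiple of $v$. Hence

$$z'v'=\tfrac12(\bar zv+1)-\tfrac14(\bar z-x)(v-w)\ \ge\ 1+\theta l/2,$$

which gives (9).

Finally, take an $\eta$-close pair, and let $g\ge\mu$ be the gain of its full step. Lemma 4.3 gives $dz'+ev'=d\bar z+ev-g/2\le\gamma$. The pair is therefore still accepted, with the same $(x,w)$, and the counting in Theorem 4.2 is unchanged. ⊡
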